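# The efficiency of iterated score matching: Sharp rates via the spectrum of the Stein operator

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the score matching estimating function can serve as a further test function in Stein's method of moments. Repeating this step gives a canonical sequence of estimators, none of which involves the normalizing constant. We determine how fast the fraction $\varepsilon_K$ of Fisher information lost after $K$ steps decays. For polynomial energies of degree $m\ge4$ on $\mathbb R^p$ with positive leading form, the worst-case rate is $\exp(-K^{\kappa+o(1)})$ with $\kappa=p/(m(p-1)+1)$. For polynomial energies on products of spheres and Stiefel manifolds of total dimension $p\ge2$, it is $\exp(-(\log K)^{2p/(p-1)+o(1)})$. For the log-normal model the iteration stalls: when the log-variance is one, the efficiency increases at every step but never reaches $0.63\%$.

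## 1 Introduction

Let $q_\theta=\tilde q_\theta/Z(\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be a model whose normalizing constant $Z(\theta)$ cannot be computed. Stein's method of moments (SMoM; Ebner et al., 2025) estimates $\theta$ by setting to zero the sample means of
$$\mathcal A_\theta f=\frac{\nabla\cdot(q_\theta f)}{q_\theta}$$
for $d$ vector fields $f$, called test functions. Taking the gradients of the Fisher scores $s_j=\partial_{\theta_j}\log q_\theta$ gives score matching (Hyvärinen, 2005).

Nagai and Yano (2026a) showed that further test functions reduce the asymptotic variance of score matching. They drew these functions at random and described the process as a subspace expansion towards the Wasserstein score. Their geometry also singles out a deterministic choice. Put $\mathcal L=-\mathcal A_\theta\nabla$. At score matching, the variance falls fastest along a direction given by $\nabla\mathcal Ls_j$, and the following steps add $\nabla\mathcal L^2s_j,\nabla\mathcal L^3s_j,\dots$. We call this procedure *iterated score matching*. How many steps does it need to come close to the Cramér–Rao bound?

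Let $\varepsilon_K$ be the fraction of information still missing after $K$ steps. Our answer is as follows.

| Model | Worst-case order of $\log(1/\varepsilon_K)$ | Result |
|---|---|---|
| Polynomial of degree $m$ on $\mathbb R$ | $K$ | Theorem 1 |
| Polynomial of degree $m$ on $\mathbb R^p$, $p\ge2$ | $K^{p/(m(p-1)+1)}$, up to a factor $\log K$ | Theorem 1 |
| Polynomial on a product of Stiefel manifolds, dimension $p\ge2$ | $(\log K)^{2p/(p-1)}$, up to a factor $\log\log K$ | Theorem 2 |
| Log-normal | bounded | Theorem 3 |

### 1.1 Literature review and contributions

Koehler et al. (2022) bounded the inefficiency of score matching by isoperimetric constants, and Pabbaraju et al. (2023) treated polynomial exponential families. Nagai and Yano (2026a,b) characterized exact efficiency, which for score matching is the case $\varepsilon_1=0$. Kume and Walker (2026) improved score matching through the generalized method of moments. These works give no rate of approach to the efficiency bound.

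Our iteration is a Krylov method for the unbounded operator $\mathcal L$. Caruso and Michelangeli (2019) proved convergence of such methods for quasi-analytic data, without a rate, and Caruso (2024) related Krylov solvability to the moment problem. That a sparse spectrum accelerates conjugate gradients is known from Beckermann and Kuijlaars (2001). The underlying theory of extremal polynomials on discrete sets (Kuijlaars and Van Assche, 1999) describes $K$th-root asymptotics. Our rates for $p\ge2$ are subexponential and are not visible at that scale.

Our upper bound uses an argument of Bang (1953). Quantitative quasi-analyticity has also been applied to polynomial approximation by Koehler and Wu (2025). Our lower bound places interpolation nodes according to an Ullman-type distribution (Saff and Totik, 1997). To our knowledge, the dimension-dependent exponents, the matching lower bounds and the log-normal obstruction are new.

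### 1.2 Organization

Section 2 defines the iteration. Section 3 gives the rates for polynomial models, Section 4 treats the log-normal model, and Section 5 concludes. Appendices A–C contain the deferred proofs.

## 2 Preliminaries

The sample space is $\mathbb R^p$ or a compact connected Riemannian manifold of dimension $p$, except in Section 4. We fix the true parameter $\theta^\star$ and drop it from the notation. We write $\|\cdot\|$ for the norm of $L^2(q)$ and assume that the Fisher information $I=\mathrm E[ss^\top]$ is nonsingular. Positive constants $c,C$ may change from line to line and may depend on the model, but not on $K$ or other running indices.

Put $V=-\log q$. For all functions used below, integration by parts gives
$$\mathcal Lh=-\Delta h+\langle\nabla V,\nabla h\rangle,\qquad \mathrm E[g\,\mathcal Lh]=\mathrm E\langle\nabla g,\nabla h\rangle .\tag{1}$$

**Definition 1.** Let $\Pi_K$ be the orthogonal projection onto
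$$\mathcal K_K=\operatorname{span}\{\mathcal L^ks_j:1\le k\le K,\ 1\le j\le d\},$$
and put $I_K=\mathrm E[(\Pi_Ks)(\Pi_Ks)^\top]$. The *information loss* $\varepsilon_K$ is the smallest $\varepsilon$ such that $I_K\succeq(1-\varepsilon)I$.

Under the regularity conditions of Nagai and Yano (2026a), the SMoM estimator with $\psi_j=-\mathcal Af_j$ has asymptotic variance
$$\mathrm E[\psi s^\top]^{-1}\,\mathrm E[\psi\psi^\top]\,\mathrm E[s\psi^\top]^{-1}.$$
When $f_j$ ranges over the span of the $\nabla\mathcal L^ks_l$ with $0\le k<K$, the function $\psi_j$ ranges over $\mathcal K_K$. By the Cauchy–Schwarz inequality, the smallest variance is $I_K^{-1}$, attained at $\psi=\Pi_Ks$. The case $K=1$ is score matching.

**Remark 1 (Steepest descent).** Let $d=1$ and $f=\nabla h$. Perturb $f$ by a field $u$ that is $W$-orthogonal to $\nabla s$, meaning that $\mathrm E\langle u,\nabla s\rangle=0$. The variance is proportional to $\|\mathcal A(f+u)\|^2$, whose linear term is $2\mathrm E\langle\nabla\mathcal Lh,u\rangle$. Its gradient in the $W$-geometry is therefore proportional to the $W$-orthogonal part of $\nabla\mathcal Lh$.

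**Remark 2 (Computation).** In an exponential family with polynomial energy and polynomial statistic $t$, the variance $I_K^{-1}$ is attained by a closed-form two-step estimator, without simulation. Let $g$ list the functions $\mathcal L^kt_j$ with $k<K$, and put
$$H=\mathrm E[(\mathcal Lg)(\mathcal Lg)^\top],\qquad F_{jl}=\mathrm E\langle\nabla t_j,\nabla g_l\rangle .$$
Form $\hat g,\hat H,\hat F$ from the score matching estimate and sample means, and use the test functions $\hat F(\hat H+n^{-1/4}\mathrm{Id})^{-1}\nabla\hat g$. The SMoM equations are then linear in $\theta$.

The errors of $\hat H$ and $\hat F$ are $O_{\rm p}(n^{-1/2})$, and by (1) the rows of $F$ lie in the range of $H$. Hence the test functions converge in probability to $FH^+\nabla g$ within a fixed finite-dimensional space. Slutsky's lemma gives the asymptotic variance $(FH^+F^\top)^{-1}=I_K^{-1}$.

For a probability measure $\mu$ on $(0,\infty)$ with finite moments $m_k=\int\lambda^k\,\mathrm d\mu$, define
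$$\varepsilon_K(\mu)=\min\Big\{\int P^2\,\mathrm d\mu:\ \deg P\le K,\ P(0)=1\Big\}.$$
In the models of Section 3, $\mathcal L$ is essentially self-adjoint and its kernel consists of the constants. Each score of norm one therefore has a spectral probability measure on $(0,\infty)$.

**Lemma 1.** *Let $\mu_1,\dots,\mu_d$ be the spectral measures of an orthonormal basis of the span of the scores. Then $\varepsilon_K\le\sum_j\varepsilon_K(\mu_j)$, with equality if $d=1$. If $d=1$ and $\varepsilon_K>0$, then $\varepsilon_{K+1}<\varepsilon_K$.*

*Proof.* If $\deg P\le K$ and $P(0)=1$, then $s-P(\mathcal L)s\in\mathcal K_K$. For $d=1$, every element of $\mathcal K_K$ has this form. This gives the first claim.

For the second, put $e=s-\Pi_Ks$, so that $\mathcal Le\in\mathcal K_{K+1}$. If $\varepsilon_{K+1}=\varepsilon_K$, then $e\perp\mathcal K_{K+1}$, and (1) gives $\nabla e=0$. Since $\mathrm Ee=0$, we get $e=0$. ∎

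## 3 Main results

### 3.1 Polynomial models on Euclidean space

**Definition 2.** A model on $\mathbb R^p$ is *polynomial of degree $m$* if, at $\theta^\star$, the scores are polynomials and $V$ is a polynomial of degree $m$ whose homogeneous part of degree $m$ is positive away from the origin.

The degree $m$ is even, and the degrees of the scores are unrestricted. For $m=2$, the operator $\mathcal L$ does not raise degrees, and the iteration terminates.

**Theorem 1.** *Let $m\ge4$ be even and put*
$$\kappa=\frac{p}{m(p-1)+1}.$$

1. *Every polynomial model of degree $m$ on $\mathbb R^p$ satisfies $\varepsilon_K\le C\exp(-cK^\kappa)$.*
2. *If $p=d=1$, every such model also satisfies $\varepsilon_K\ge e^{-CK}$.*
3. *Let $p\ge2$. There is an odd polynomial $\chi$, with $\chi(y)=y$ if $m=4$, such that for almost every $b\in[1,2]^p$ the model*
$$q_\theta(x)\propto\exp\Big(-\sum_{i=1}^p y_i^m+\theta t-\theta^2t^2\Big),\qquad y_i=\sqrt{b_i}\,x_i,\quad t=\prod_{i=1}^p\chi(y_i),$$
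*at $\theta^\star=0$ satisfies $\varepsilon_K\ge\exp(-CK^\kappa\log K)$ for all large $K$.*

Thus $O\big((\log(1/\varepsilon))^{m-(m-1)/p}\big)$ steps give efficiency $1-\varepsilon$, and this exponent cannot be lowered. Unlike part 2, part 3 cannot hold for every model: if $q$ is a product density and the score involves only one coordinate, the convergence is geometric.

**Example 1 (Two coupled quartic variables).** The term $\theta^2t^2$ serves only to ensure integrability. Hence the theorem also applies to the exponential family
$$q_\theta\propto\exp(-b_1^2x_1^4-b_2^2x_2^4+\theta x_1x_2).$$
At $\theta^\star=0$, it has $\varepsilon_K=\exp(-K^{2/5+o(1)})$ for almost every $b\in[1,2]^2$.

For the model in the first experiment of Nagai and Yano (2026a), we can identify the geometric rate exactly. The proof is in Appendix B.

**Proposition 1.** *For $q_\theta\propto\exp(-\theta x^4)$ on $\mathbb R$, we have $\varepsilon_K^{1/K}\to1/9$.*

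**Example 2 (The first two steps).** In this model take $\theta^\star=1$ and put $g=\Gamma(3/4)/\Gamma(1/4)$. The values of $\mathrm E[s\mathcal L^ks]$ for $k=0,\dots,4$ are $1/4$, $12g$, $96$, $9216g$ and $129024$. Therefore
$$1-\varepsilon_1=6g^2\approx0.685,\qquad 1-\varepsilon_2=\frac{2(1-3g^2)}{7-48g^2}\approx0.867 .$$

The proof of Theorem 1 rests on three lemmas. The first two bound $\varepsilon_K(\mu)$ from above and below, and are proved in Appendix A.

**Lemma 2.** *Let $\mu$ be supported on a nondecreasing sequence $(\lambda_j)_{j\ge1}$ with $\lambda_j\ge c_0j^{2/D}$, where $D>1$. Suppose that $m_k\le(a_1\cdots a_k)^2$ for a positive nondecreasing sequence $(a_k)$. For $1\le n\le K$, put $R=e^{-1}\sum_{k=n+1}^{2K}1/a_k$. Then*
$$\varepsilon_K(\mu)\le C\exp\big(-c\min\{n,R^{D/(D-1)}\}\big),$$
*where $c,C$ depend only on $c_0$ and $D$.*

Informally, $K$ steps resolve the frequencies $\omega=\sqrt\lambda$ to precision $1/R$. Neighbouring frequencies are about $\omega^{1-D}$ apart, so about $R^{D/(D-1)}$ of them can be removed individually. The next lemma shows that this count is essentially optimal.

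**Lemma 3.** *Let $p\ge2$, $1\le\rho\le4/3$ and $D=p\rho$. Let $0<\ell_1<\ell_2<\cdots$ satisfy $\ell_{j+1}-\ell_j\asymp j^{2/\rho-1}$, and let $\sum_jw_j\delta_{\ell_j}$ be a probability measure with finite moments. Assume one of the following:*

- *$\rho>1$ and $w_j\ge e^{-Cj}$; in this case put $R_K=K^{1-1/\rho}$.*
- *$\rho=1$ and $w_j\ge(2j)^{-Cj}$; in this case put $R_K=(\log K)^2$.*

*Put $N_K=R_K^{D/(D-1)}$ and*
$$\mu_b=\sum_{j_1,\dots,j_p}w_{j_1}\cdots w_{j_p}\,\delta_{b_1\ell_{j_1}+\dots+b_p\ell_{j_p}}.$$
*Then, for almost every $b\in[1,2]^p$, we have $\varepsilon_K(\mu_b)\ge\exp(-CN_K\log N_K)$ for all large $K$.*

To apply Lemma 3, we need a score that is not too close to orthogonal to any odd eigenfunction. The following lemma, proved in Appendix B, supplies one.

**Lemma 4.** *For each density below, let $(\ell_j,\phi_j)_{j\ge1}$ be the eigenvalues and normalized eigenfunctions of $\mathcal L$ on odd functions.*

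1. *For $q\propto e^{-y^m}$ on $\mathbb R$, we have $\ell_{j+1}-\ell_j\asymp j^{1-2/m}$. Some odd polynomial $\chi$ of degree at most $m-3$ satisfies $|\mathrm E[\chi\phi_j]|\ge e^{-Cj}$ for all $j$.*
2. *For $q\propto e^{\cos y}$ on the unit circle, we have $\ell_{j+1}-\ell_j\asymp j$ and $|\mathrm E[\phi_j\sin Y]|\ge(2j)^{-Cj}$ for all $j$.*

*Proof of Theorem 1.* Put $\rho=m/(m-1)$ and $D=p\rho$. Then $1-1/\rho=1/m$ and $D/(m(D-1))=\kappa$.

*Part 1.* For a polynomial $Z=\sum_\alpha Z_\alpha x^\alpha$, put $|Z|_r=\sum_\alpha|Z_\alpha|r^{|\alpha|}$. This norm is submultiplicative, and $|\partial_iZ|_r\le(\deg Z/r)|Z|_r$. Take $r=k^{1/m}$. If $\deg Z=O(k)$, then
$$|\mathcal LZ|_r\le C(k^2r^{-2}+kr^{m-2})|Z|_r\le Ck^{2/\rho}|Z|_r .$$
For such $Z$ we also have $\mathrm E|Z|\le e^{Ck}|Z|_r$, because $\mathrm E|X|^n\le(Cn)^{n/m}$. Hence each normalized score satisfies
$$m_k=\mathrm E[s\mathcal L^ks]\le(Ck^{2/\rho})^k.\tag{2}$$

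Multiplication by $\sqrt q$ transforms $\mathcal L$ into $-\Delta+W$, where $W=|\nabla V|^2/4-\Delta V/2$. By Euler's identity, the gradient of the leading form of $V$ vanishes only at the origin, so $W\ge c|x|^{2m-2}-C$. For $\omega\ge1$, it follows that $W>\omega^2$ outside a cube of side $C\omega^{1/(m-1)}$. Neumann bracketing on this cube shows that at most $C\omega^{D}$ eigenvalues lie below $\omega^2$. The positive eigenvalues therefore satisfy $\lambda_j\ge cj^{2/D}$.

Apply Lemma 2 with $a_k=Ck^{1/\rho}$ and $n=K$. Then $R\asymp K^{1/m}$, and Lemma 1 gives the claim.

*Part 2* is proved in Appendix B.

*Part 3.* At $\theta^\star=0$ the score is $t$, and $\mathcal L=\sum_ib_i\mathcal L_i$, where $\mathcal L_i$ is the operator of Lemma 4(1) in the variable $y_i$. The spectral measure of $t/\|t\|$ is thus $\mu_b$, with $w_j=\mathrm E[\chi\phi_j]^2/\|\chi\|^2$. Lemma 3 applies with $N_K=K^\kappa$. ∎

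### 3.2 Polynomial models on compact manifolds

Let $\mathcal M$ be a finite product of Stiefel manifolds $\{X\in\mathbb R^{n\times k}:X^\top X=\mathrm{Id}\}$ with $k<n$, each carrying a constant multiple of its induced metric. This class contains the spheres and the rectangular flat tori. A model on $\mathcal M$ is *polynomial* if $V$ and the scores are polynomials in the matrix entries. The von Mises–Fisher and matrix Bingham models are examples.

**Theorem 2.** *Let $p=\dim\mathcal M\ge2$.*

1. *Every polynomial model on $\mathcal M$ satisfies*
$$\varepsilon_K\le C\exp\big(-c(\log K)^{2p/(p-1)}\big).$$
2. *On the torus $(\mathbb R/2\pi\mathbb Z)^p$ with metric $\sum_i\mathrm dy_i^2/b_i$, consider*
$$q_\theta(y)\propto\exp\Big(\sum_i\cos y_i+\theta\prod_i\sin y_i\Big)$$
*at $\theta^\star=0$. For almost every $b\in[1,2]^p$ and all large $K$,*
$$\varepsilon_K\ge\exp\big(-C(\log K)^{2p/(p-1)}\log\log K\big).$$

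For $p=2$, the family in part 2 is the sine model of Singh et al. (2002). The worst case on these compact spaces is thus far slower than on $\mathbb R^p$.

*Proof.* On one factor, the Laplacian is a multiple of $\sum L_{ij}^2-\frac12\sum R_{ij}^2$, where $L_{ij}$ and $R_{ij}$ generate the coordinate-plane rotations acting on the left and on the right. Indeed, both operators are symmetric, annihilate constants and have proportional principal symbols.

Along each rotation, a polynomial of degree at most $u$ is a trigonometric polynomial of degree at most $u$. Hence $\Delta$ preserves the polynomials of degree at most $u$ and has $L^2$ norm at most $Cu^2$ on them. The operator
$$h\mapsto\langle\nabla V,\nabla h\rangle=\tfrac12\big(\Delta(Vh)-V\Delta h-h\Delta V\big)$$
raises the degree by at most $\deg V$ and has norm at most $Cu$ on the same space.

Expand $\mathcal L^k$ into $2^k$ words in these two operators. A word with $j$ first-order factors, applied to $s$, involves only degrees at most $Cu$, where $u=j+1$. Its norm is at most $C^ku^{2k+1-u}$. Put $l=\log(k+2)$. If $u\le\sqrt{k+2}$, then $u\le Ck/l$. Otherwise,
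$$u^{2k+1-u}\le(k+1)\,u^{2k}e^{-ul/2}\le(k+1)(4k/l)^{2k}.$$
Therefore $m_k\le\|\mathcal L^ks\|\le(Ck/\log(k+2))^{2k}$ for each normalized score.

Weyl's law gives $\lambda_j\ge cj^{2/p}$. Apply Lemma 2 with $D=p$, $a_k=Ck/\log(k+2)$ and $n=\lceil\sqrt K\rceil$. Then $R\asymp(\log K)^2$, which proves part 1.

In part 2, the spectral measure of the normalized score is $\mu_b$, built from the eigenpairs of Lemma 4(2). Lemma 3 with $\rho=1$ completes the proof. ∎

## 4 A model in which the iteration stalls

On $(0,\infty)$, score matching is often used with a weight $w(x)=x^\alpha$; Hyvärinen (2007) takes $\alpha=2$. The iteration is then defined by $\mathcal Lh=-(wqh')'/q$. The next theorem, proved in Appendix C, shows that it can fail for a classical real-analytic model.

**Theorem 3.** *Let $\log X\sim N(\theta,\sigma^2)$ with $\sigma$ known, and let $w(x)=x^\alpha$. If $\alpha=2$, then $\varepsilon_1=0$. For every other real $\alpha$, the sequence $\varepsilon_K$ decreases strictly to a positive limit. For $\alpha=0$ and $\sigma=1$,*
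$$0.0036<I_K/I<0.0063\qquad\text{for all }K\ge1 .$$

All the functions $\mathcal L^ks$ are square integrable here, and all boundary terms vanish. The iteration thus produces an infinite sequence of valid test functions, each of which lowers the variance, without approaching the efficiency bound.

## 5 Conclusion

For polynomial models, the speed of iterated score matching is governed by the growth of $\|\mathcal L^ks\|$ and the density of the spectrum of $\mathcal L$. These two quantities give the sharp exponents of Theorems 1 and 2. Theorem 3 shows that iteration need not repair a poor choice of weight.

Our results concern asymptotic variances, with the sample size tending to infinity before $K$, and the constants depend on the model. For $p\ge2$, we have not removed the logarithmic factors between the upper and lower bounds. We also do not know whether the same rates are typical when the energy does not separate into one-dimensional terms.

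## Appendix A. Proofs of the spectral bounds

*Proof of Lemma 2.* We may assume $\varepsilon=\varepsilon_K(\mu)>0$. A minimizer $P$ satisfies $\int P\lambda^k\,\mathrm d\mu=0$ for $1\le k\le K$, and hence $\int P\,\mathrm d\mu=\varepsilon$. Put
$$h(t)=\varepsilon^{-1/2}\int P(\lambda)\cos(t\sqrt\lambda)\,\mathrm d\mu(\lambda),\qquad g=h-\sqrt\varepsilon .$$
Then $g^{(j)}(0)=0$ for $0\le j\le2K$. With $M_j=a_1\cdots a_j$ and $M_0=1$, the Cauchy–Schwarz inequality gives $|g^{(j)}|\le M_j$ for $j\ge1$.

*Step 1: $g$ is small on $[-R,R]$.* Call a point $t$ $k$-good if $|g^{(j)}(t)|\le e^{j-k}M_j$ for $0\le j\le k$. The origin is $2K$-good. Let $t$ be $k$-good and $|u|\le1/(ea_k)$. For $j<k$, Taylor's formula with the remainder expressed through $g^{(k)}$ gives
$$|g^{(j)}(t+u)|\le\sum_{i=0}^{k-j}e^{i+j-k}M_{i+j}\frac{|u|^i}{i!}\le e^{j-k}M_j\exp(ea_k|u|)\le e^{j-k+1}M_j .$$
Thus $t+u$ is $(k-1)$-good. Applying this for $k=2K,\dots,n+1$ shows that $|g|\le e^{-n}$ on $[-R,R]$.

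*Step 2: removing the lowest eigenvalues.* Let $N=\lfloor c_1\min\{n,R^{D/(D-1)}\}\rfloor$ with $c_1\le1/4$. If $N=0$, the claim follows from $\varepsilon\le1$. Otherwise put $\delta=R/(2N)$. For $c_1$ small enough,
$$\delta^2\lambda_j\ge\tfrac14c_0R^2N^{2/D-2}(j/N)^{2/D}\ge e^3(j/N)^2,\qquad j\le N.$$
Define
$$\Psi(\omega)=\prod_{j=1}^N\Big(\frac{\sin^2\delta\omega}{\delta^2\omega^2}-\frac{\sin^2\delta\omega}{\delta^2\lambda_j}\Big).$$
The $j$th factor is the Fourier transform of an even signed measure on $[-2\delta,2\delta]$ of total variation at most $1+1/(\delta^2\lambda_j)$. So $\Psi(\omega)=\int\cos(\omega t)\,\mathrm d\nu(t)$ for a signed measure $\nu$ on $[-R,R]$ of total mass $1$. Its total variation is at most $2^N(N^N/N!)^2\le e^{3N}$.

We have $\Psi(\sqrt{\lambda_j})=0$ for $j\le N$. For $\lambda\ge\lambda_N$, we have $|\Psi(\sqrt\lambda)|\le\prod_{j\le N}(\delta^2\lambda_j)^{-1}\le e^{-N}$. Consequently,
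$$\sqrt\varepsilon=\int h\,\mathrm d\nu-\int g\,\mathrm d\nu\le e^{-N}+e^{3N-n}\le2e^{-N}.\qquad∎$$

*Proof of Lemma 3.* We interpolate $P$ at well-chosen atoms of $\mu_b$. For $\mathbf j=(j_1,\dots,j_p)$, put $\omega_{\mathbf j}=(\sum_ib_i\ell_{j_i})^{1/2}$, and let $\Omega$ be the set of these numbers. Since $\ell_j\asymp j^{2/\rho}$, we have $|\mathbf j|\asymp\omega_{\mathbf j}^\rho$.

*Step 1: separation.* If $\mathbf j\ne\mathbf j'$, then $\omega_{\mathbf j}^2-\omega_{\mathbf j'}^2$ is a linear form in $b$ with a coefficient of modulus at least $c$. Summing over pairs, the set of $b\in[1,2]^p$ such that
$$|\omega_{\mathbf j}^2-\omega_{\mathbf j'}^2|\le\delta\,(|\mathbf j|+|\mathbf j'|)^{-2p-1}\quad\text{for some }\mathbf j\ne\mathbf j'$$
has measure at most $C\delta$. Thus, for almost every $b$, the $\omega_{\mathbf j}$ are distinct and
$$|\omega-x|\ge x^{-C_0}\qquad\text{for distinct }\omega,x\in\Omega\text{ with }x\ge2,\tag{3}$$
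where $C_0$ depends on $b$. Fix such a $b$.

*Step 2: counting.* For large $x$, there are at least $cx^{(p-1)\rho}$ choices of $j_2,\dots,j_p$ with $\sum_{i\ge2}b_i\ell_{j_i}\le x^2/2$. While $\omega_{\mathbf j}\le2x$, raising $j_1$ by one raises $\omega_{\mathbf j}^2$ by at most $Cx^{2-\rho}$. For a large constant $L$, each choice therefore puts at least $x^{\rho-1}$ points in $(x,x+L]$. Hence
$$\#\big(\Omega\cap(x,x+L]\big)\ge cx^{D-1}.\tag{4}$$

*Step 3: a reference measure.* Let $T$ be the least multiple of $L$ with $T\ge K^{1/\rho}$. Put $a=A$ if $\rho>1$, and $a=A\log K$ if $\rho=1$. By the assumption on $w_j$, we can fix $A\ge10$ so that
$$\mu_b(\{x^2\})^{-1/2}\le e^{ax^\rho/10}\qquad\text{for }x\in\Omega\cap[2,T].\tag{5}$$
Let $\eta_t$ be the probability measure with density $\frac2\pi(t^2-\omega^2)^{-1/2}$ on $(0,t)$, and put
$$\eta=a\int_1^Tt^{\rho-1}\eta_t\,\mathrm dt.$$
The mass of $\eta$ lies between $2K$ and $CK\log K$. If $\rho>1$, its density is at most $a\int_\omega^T(t-\omega)^{\rho-2}\,\mathrm dt\le CT^{\rho-1}$. If $\rho=1$, it is at most $a\operatorname{arcosh}T$. In both cases it is bounded by some $R\asymp R_K$.

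By the formula for the arcsine potential, $\int\log|1-x^2/\omega^2|\,\mathrm d\eta_t(\omega)$ equals $0$ for $x\le t$ and $2\operatorname{arcosh}(x/t)$ for $x>t$. For $2\le x\le T$, it follows that
$$\int\log|1-x^2/\omega^2|\,\mathrm d\eta(\omega)\ge2a\int_{x/2}^xt^{\rho-1}\log(x/t)\,\mathrm dt\ge\frac{ax^\rho}5.\tag{6}$$

*Step 4: choosing the nodes.* By (4), there is a multiple $x_0\asymp R^{1/(D-1)}$ of $L$ such that each interval $(x,x+L]$ with $x\ge x_0$ contains at least $LR+1$ points of $\Omega$. Put $N=Rx_0\asymp N_K$. Since $p\ge2$, we have $N=o(K)$. Since $RT\ge2K$, this also gives $x_0<T$.

Write $G(x)=\eta([0,x])$. For $x=x_0,x_0+L,\dots,T-L$, select $\lfloor G(x+L)\rfloor-\lfloor G(x)\rfloor$ points of $\Omega$ from $(x,x+L]$. Call the selected set $S$. Then
$$\sup_x\big|\#(S\cap[0,x])-G(x)\big|\le CN.\tag{7}$$
In particular, $K<\#S\le e^{CN}$ for large $K$.

*Step 5: interpolation.* Fix $x\in S$ and put
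$$F(\omega)=\log\max\{|\omega-x|,x^{-C_0}\}+\log(\omega+x)-2\log\max\{\omega,1\}.$$
On $[0,2x]$, the supremum norm and the variation of $F$ are $O(\log x)$. On $[2x,\infty)$, it equals $\log(1-x^2/\omega^2)$, which is bounded and monotone. By (3), $F(\omega)=\log|1-x^2/\omega^2|$ on $S\setminus\{x\}$. By (6) and the density bound, $\int F\,\mathrm d\eta\ge ax^\rho/5-2R$. Integration by parts and (7) now give
$$\sum_{\omega\in S\setminus\{x\}}\log|1-x^2/\omega^2|\ge\frac{ax^\rho}5-CN\log x .$$

Let $P$ attain $\varepsilon=\varepsilon_K(\mu_b)$. By (5), $|P(x^2)|\le\sqrt\varepsilon\,e^{ax^\rho/10}$ on $S$. Since $\#S>K$, Lagrange's formula gives
$$1=P(0)=\sum_{x\in S}P(x^2)\prod_{\omega\in S\setminus\{x\}}\Big(1-\frac{x^2}{\omega^2}\Big)^{-1}\le\sqrt\varepsilon\sum_{x\in S}x^{CN}e^{-x}\le\sqrt\varepsilon\,e^{CN\log N}.\qquad∎$$

## Appendix B. One-dimensional estimates

Put $\gamma=2-2/m$. We use two published results.

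**(F1)** (Helffer and Robert, 1982.) Let $W$ be a real polynomial of degree $2m-2$ with positive leading coefficient. The eigenvalues of $-\mathrm d^2/\mathrm dx^2+W$ are simple and satisfy $\lambda_{j+1}-\lambda_j\asymp j^{\gamma-1}$. This is a consequence of their complete asymptotic expansion.

**(F2)** (Jackson's inequality for Freud weights; see Lubinsky, 2007.) For $q\propto e^{-y^m}$ and smooth $h$ with $h,h'\in L^2(q)$,
$$\min_{\deg Z\le n}\|h-Z\|\le Cn^{-\gamma/2}\|h'\|.$$

We also need a bound on coefficients. For a polynomial model of degree $m$ on $\mathbb R$,
$$|Z|_r\le e^{Cn}\|Z\|\qquad\text{if }r=n^{1/m}\text{ and }\deg Z=O(n).\tag{8}$$
To see this, note that $q\ge e^{-Cn}$ on $[-r,r]$, and expand $Z(r\,\cdot)$ in Legendre polynomials. The moduli of the coefficients of the $k$th Legendre polynomial sum to at most $3^k$.

*Proof of Lemma 4.* *Part 1.* Even and odd eigenfunctions alternate, so the spacing follows from (F1). We have $\|\phi_j'\|^2=\ell_j\le Cj^\gamma$. By (F2), for a large constant $A$, the projection $Z$ of $\phi_j$ onto the polynomials of degree at most $Aj$ satisfies $\|Z\|\le1$ and $\mathrm E[Z\phi_j]\ge1/2$.

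Put $r=j^{1/m}$ and $u_n=\mathrm E[(Y/r)^n\phi_j]$. Then (8) gives $\max_{n\le Aj}|u_n|\ge e^{-Cj}$. For even $n$, we have $u_n=0$. Pairing $\mathcal Ly^n=mny^{n+m-2}-n(n-1)y^{n-2}$ with $\phi_j$ yields
$$u_{n+m-2}=\frac{\ell_j}{mnr^{m-2}}\,u_n+\frac{n-1}{mj}\,u_{n-2},\qquad n\ge1,$$
where the last term is absent for $n=1$. For $n\le Aj$, the two coefficients sum to at most $Cj/n$, where we take $C\ge A$. Since $\prod_{n\le Aj}(Cj/n)\le e^{Cj}$, the vector
$$v_j=\big(\mathrm E[Y^n\phi_j]\big)_{n=1,3,\dots,m-3}$$
satisfies $|v_j|_\infty\ge e^{-Cj}$.

Choose the coefficients of $\chi$ independently and uniformly in $[-1,1]$. The event $|\mathrm E[\chi\phi_j]|\le|v_j|_\infty/(2j^2)$ has probability at most $1/(2j^2)$. These probabilities sum to less than one, so some $\chi$ avoids all the events.

*Part 2.* On odd functions, $\mathcal L$ is equivalent to a Dirichlet Schrödinger operator on $[0,\pi]$ with bounded potential. Its eigenvalues are simple and satisfy $\ell_j=j^2+O(1)$. Put $u_n=\mathrm E[\phi_j\sin nY]$. Applying $\mathcal L$ to $\sin ny$ gives
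$$\ell_ju_n=n^2u_n+\tfrac n2(u_{n+1}-u_{n-1}).$$
Since $\|\phi_j'\|\le Cj$, for a large constant $A$ the Fourier sum $Z$ of $\phi_j$ of order $Aj$ satisfies $\|\phi_j-Z\|\le1/2$. Its coefficients are bounded uniformly in $j$. The recurrence gives $|u_n|\le(Cj^2)^n|u_1|$ for $n\le Aj$, and therefore
$$1/2\le\mathrm E[Z\phi_j]\le(2j)^{Cj}|u_1|.\qquad∎$$

*Proof of Theorem 1(2).* Let $\|s\|=1$, and let $Q$ be any monic polynomial of degree $K$. Then $Q(\mathcal L)s$ has degree $\deg s+K(m-2)$, and its leading coefficient has modulus at least $c^KK!$. By (8),
$$\int Q^2\,\mathrm d\mu\ge(c_2K^\gamma)^{2K}\tag{9}$$
for some $c_2>0$. Put $T=AK^\gamma$. By (2), for $A$ large enough,
$$\int_{\lambda>T}\lambda^{2K}\,\mathrm d\mu\le m_{4K}T^{-2K}\le\tfrac13(c_2K^\gamma)^{2K}.$$

Call an eigenvalue in $(0,T]$ heavy if its $\mu$-mass is at least $e^{-BK}$. Suppose that at most $K$ eigenvalues are heavy. Choose $Q$ to vanish at them, with its remaining roots at $0$. The other $O(K)$ eigenvalues in $(0,T]$ contribute at most $CKe^{-BK}T^{2K}$ to $\int Q^2\,\mathrm d\mu$, and $|Q(\lambda)|\le\lambda^K$ for $\lambda>T$. For a large constant $B$, this contradicts (9).

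So there are heavy eigenvalues $z_0<\dots<z_K\le T$. By (F1), $|z_i-z_l|\ge c|i-l|^\gamma$. The $i$th Lagrange basis polynomial for these nodes therefore has modulus at $0$ at most
$$\frac{T^K}{c^K\,(i!\,(K-i)!)^\gamma}\le e^{CK}.$$
Applying Lagrange's formula to the minimizer $P$ gives $1\le e^{CK}\sqrt{\varepsilon_K}$. ∎

*Proof of Proposition 1.* By scaling, take $\theta^\star=1$. Let $P_n$ be the orthonormal polynomials of $q$, with $xP_n=\alpha_{n+1}P_{n+1}+\alpha_nP_{n-1}$. Integration by parts gives
$$P_n'=\frac n{\alpha_n}P_{n-1}+4\alpha_n\alpha_{n-1}\alpha_{n-2}P_{n-3},$$
and $\alpha_n^4/n\to1/12$ by Freud (1976). Put $e_n=P_{2n+2}$ and write $e_n'=A_nP_{2n+1}+B_nP_{2n-1}$. Then $B_0=0$, $A_n\asymp n^{3/4}$ and $A_n/B_{n+1}\to3$.

By (1), $\mathcal L$ is tridiagonal in the basis $(e_n)$, with diagonal entries $A_n^2+B_n^2$ and off-diagonal entries $A_nB_{n+1}$. Thus $e_n=\pi_n(\mathcal L)e_0$, where the $\pi_n$ are the orthonormal polynomials of the spectral measure of $e_0$. Their recurrence at $0$ gives $\pi_{n+1}(0)=-(A_n/B_{n+1})\pi_n(0)$. Hence $|\pi_n(0)|=3^{n+o(n)}$.

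Since $\mathcal Lx^2=8x^4-2$, the score is a multiple of $\mathcal Le_0$. So $\varepsilon_K$ is a constant multiple of
$$\min\{\|Q(\mathcal L)e_0\|^2:\deg Q\le K+1,\ Q(0)=0,\ Q'(0)=1\}.$$
This minimum is at least $(\sum_{n\le K+1}\pi_n'(0)^2)^{-1}$. The zeros of $\pi_n$ are at least the spectral gap of $\mathcal L$, so $|\pi_n'(0)|\le Cn|\pi_n(0)|$. Therefore $\varepsilon_K\ge9^{-K+o(K)}$.

For the converse, take $Q=\pi_{K+1}/\pi_{K+1}(0)-\pi_K/\pi_K(0)$. Then $Q(0)=0$ and $\|Q(\mathcal L)e_0\|^2=9^{-K+o(K)}$. The Christoffel–Darboux formula gives
$$|Q'(0)|=\frac{\sum_{n\le K}\pi_n(0)^2}{A_KB_{K+1}|\pi_K(0)\pi_{K+1}(0)|}\ge A_K^{-2}.$$
Dividing $Q$ by $Q'(0)$ gives $\varepsilon_K\le9^{-K+o(K)}$. ∎

## Appendix C. Proof of Theorem 3

Put $y=\pm(\log x-\theta^\star)/\sigma$, $v=|\alpha-2|\sigma$ and $\tau=v^2$. With the appropriate sign, and up to constant factors,
$$s=y,\qquad\mathcal Lh=(y-\partial_y)(e^{vy}h'),\qquad Y\sim N(0,1).$$
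If $v=0$, then $\mathcal Ls=s$ and $\varepsilon_1=0$. Assume $v>0$. Each $\mathcal L^ky$ is a polynomial times $e^{kvy}$, so integration by parts is valid. Put $m_n=\mathrm E[Y\mathcal L^nY]$.

*Step 1: a recurrence.* The transform $\mathcal Bh(z)=\mathrm E[h(Y+z)]$ is a bounded functional on $L^2(q)$ for each real $z$. It turns $\partial_y$ into $\partial_z$ and $y-\partial_y$ into multiplication by $z$. It also satisfies $\mathcal B(e^{vy}h)(z)=e^{vz+\tau/2}\mathcal Bh(z+v)$. Define
$$p_0=1,\qquad p_n(u)=(\tau n+\partial_u)\,[u\,p_{n-1}(u+1)].$$
By induction, for $n\ge1$,
$$(\mathcal B\mathcal L^ny)(vu)=v\,e^{\tau n^2/2+\tau nu}\,u\,p_{n-1}(u+1),\qquad m_n=e^{\tau n^2/2}p_n(0).\tag{10}$$
The second identity follows from the first because $\mathrm E[Yh]=(\mathcal Bh)'(0)$.

Consider a polynomial of degree $n$ with simple real roots. By Rolle's theorem, the operator $\tau n+\partial_u$ keeps the roots real and simple and moves each of them to the left. Comparing coefficients shows that it lowers their sum by $1/\tau$. Hence the roots $-r_1>\dots>-r_n$ of $p_n$ satisfy
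$$r_i\ge i-1,\qquad\sum_{i=1}^n(r_i-i+1)=n/\tau.$$
For $u>0$, it follows that
$$0\le\sum_{i=0}^{n-1}\frac1{u+i}-\frac{p_n'(u)}{p_n(u)}\le\frac n{\tau u^2}.\tag{11}$$

*Step 2: moment asymptotics.* Evaluating the recurrence successively at $u=0,1,\dots,n-1$ gives
$$p_n(0)=\prod_{j=1}^{n-1}\tau j(n-j)\Big(1+\frac{\xi_{n,j}}\tau\Big),\qquad \xi_{n,j}=\frac1{n-j}\Big(\frac1j+\frac{p_{n-j-1}'(j+1)}{p_{n-j-1}(j+1)}\Big)>0.$$
Put $\bar\xi_{n,j}=(n-j)^{-1}\sum_{i=j}^{n-1}1/i$. By (11), $0\le\bar\xi_{n,j}-\xi_{n,j}\le1/(\tau j^2)$. We have $\max_j\bar\xi_{n,j}=\bar\xi_{n,1}\to0$. Moreover,
$$\sum_j\bar\xi_{n,j}=\sum_{\substack{i,l<n\\ i+l\ge n}}\frac1{il}=\sum_{i<n}\frac1{i^2},$$
because the middle sum increases by $1/n^2$ when $n$ is replaced by $n+1$. Dominated convergence gives $\sum_j\xi_{n,j}\to\pi^2/6$. Therefore, with $\beta=e^{\pi^2/(6\tau)}$,
$$m_n=e^{\tau n^2/2}\,\tau^{n-1}\,\Gamma(n)^2\beta_n,\qquad1\le\beta_n\le\beta,\qquad\beta_n\to\beta.\tag{12}$$

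*Step 3: the closed span.* Put $e_k=\mathcal L^ky/\sqrt{m_{2k}}$ for $k\ge1$. By (12) and the log-convexity of $\Gamma$, their Gram matrix satisfies
$$H_{jk}=e^{-\tau(j-k)^2/2}\,\frac{\Gamma(j+k)^2}{\Gamma(2j)\Gamma(2k)}\,\frac{\beta_{j+k}}{\sqrt{\beta_{2j}\beta_{2k}}}\le\beta e^{-\tau(j-k)^2/2}.\tag{13}$$
Both fractions tend to one along each diagonal. Hence $H$ is a compact perturbation, on $\ell^2$, of the Toeplitz matrix $(e^{-\tau(j-k)^2/2})$. That matrix is invertible, since its symbol is strictly positive by Poisson summation.

Thus $H$ has closed range, and so does the bounded map $(c_k)\mapsto\sum_kc_ke_k$ from $\ell^2$ to $L^2(q)$. If $\varepsilon_K\to0$, we could therefore write
$$y=\sum_{k\ge1}c_ke_k,\qquad(c_k)\in\ell^2.\tag{14}$$

*Step 4: contradiction.* The polynomial $p_{k-1}$ has leading coefficient $\tau^{k-1}(k-1)!$, and its roots have modulus at most $Ck$. By (10) and (12), for $u\le-1$,
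$$|\mathcal Be_k(vu)|\le e^{-\tau k^2/2}\big(Ck^2|u|e^{\tau u}\big)^k .$$
The sum of these bounds over $k\ge1$ tends to zero as $u\to-\infty$. Since $\mathcal By(vu)=vu$, this contradicts (14). Hence $\lim_K\varepsilon_K>0$. Strict decrease follows by the argument of Lemma 1.

*Step 5: the numerical bounds.* For $\alpha=0$ and $\sigma=1$, we have $\tau=4$ and $\beta<1.51$. By (13), the off-diagonal entries in each row of $H$ sum to at most $2\beta\sum_{l\ge1}e^{-2l^2}<0.41$. Since the diagonal entries equal one, $H\succeq0.59\,\mathrm{Id}$.

The quantity $\mathrm E[Ye_k]^2=m_k^2/m_{2k}$ equals $e^{-4}/5$ for $k=1$. By (12), it is at most $e^{-4k^2}$ for $k\ge2$. Therefore
$$0.0036<\frac{e^{-4}}5\le\frac{I_K}I\le\frac1{0.59}\Big(\frac{e^{-4}}5+\sum_{k\ge2}e^{-4k^2}\Big)<0.0063.\qquad∎$$
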